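# Memory Lower Bounds for On-Line Learning of Path Experts with Non-Additive Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

With an additive loss, one counter per transition suffices to compete with all the paths of an automaton. The algorithms of Cortes, Kuznetsov, Mohri, and Warmuth for rational and tropical losses instead keep an automaton that can grow at every round. We prove, without complexity assumptions, that the learner's memory must grow almost linearly with the horizon in the settings below.

On a chain of $m$ binary choices, when rounds have short descriptions, storing recent rounds in $S$ bits gives regret about $T\sqrt{m/S}$ for $m\le S\le T$. Allowing empty labels, as the original model does, we show that this rate is optimal:

- within polylogarithmic factors for the unit-cost edit-distance, for learners that may predict any string and $T\le 2^{cm^{1/3}}$;
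- within $T^{o(1)}$ for $n$-gram losses, for learners that predict with a path and $T\le 2^{m^{1/4}}$;
- within any fixed positive power of $m$ for *every* finite-valued non-additive rational or tropical loss, for polynomial horizons and learners that choose their path before seeing the labels.

The main tool is a pseudorandomness theorem whose memory threshold is quadratic in the inverse strength of a noisy signal.

**Keywords:** on-line learning, path experts, non-additive losses, memory lower bounds

## 1. Introduction

An on-line algorithm is most useful when it can discard each example after processing it. For path experts with an additive loss this is possible, even though there are exponentially many experts. The algorithms of Takimoto and Warmuth (2003) and Kalai and Vempala (2005) keep one number per transition.

Cortes, Kuznetsov, Mohri, and Warmuth (2015) extended these algorithms to *rational losses*, such as the negative logarithm of an $n$-gram kernel, and to *tropical losses*, such as the edit-distance. Their extensions of Randomized Weighted Majority (RWM) (Littlestone and Warmuth, 1994) have regret at most $2M\sqrt{T\ln N}$ against $N$ paths with losses bounded by $M$. Round $t$ is represented by a weighted automaton $\mathcal V_t$, and the past by $\mathcal W_t=\mathcal V_1\circ\cdots\circ\mathcal V_t$. For counting-based kernels with polynomially many distinct predictions, they give a polynomial bound on the cost of computing each $\mathcal V_t$. However, $\mathcal W_t$ can grow with $t$.

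One could hope to stop this growth by pruning, by sketching, or with a different algorithm. For count-based gains, which have no logarithm, and non-empty labels, Cortes et al. (2019) do reduce the problem to an additive one on a fixed automaton. We show that for rational and tropical losses one can do little better than store the rounds themselves.

Our results concern a chain of $m$ binary choices and learners that carry $S$ bits between rounds. They are stated in terms of

$$\Psi=T\,\min\left\{1,\sqrt{\frac{m}{\min\{S,T\}}}\right\}.\tag{1}$$

If a round can be written with $B$ bits, then restarting RWM whenever the memory is full gives regret $O(M\sqrt B\,\Psi)$. We prove the following lower bounds, for large $m$ and i.i.d. rounds with $B=O(\log T\log m)$ (Section 5).

| Loss | Learner | Horizon | Regret at least |
|---|---|---|---|
| Unit-cost edit-distance | predicts any string | $\log T\le cm^{1/3}$ | $\Omega(\Psi/\log T)$ |
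| $n$-gram, fixed $n\ge2$ | predicts with a path | $\log T\le m^{1/4}$ | $\Psi/T^{o(1)}$ |
| Any finite-valued non-additive rational or tropical loss | chooses its path before seeing the labels | $T\le m^{O(1)}$ | $\Psi/m^{\delta}$, any fixed $\delta>0$ |

In each case, matching the regret of RWM for $T\ge m^2$ takes nearly $T$ bits. The last row covers the protocol followed by all four algorithms of Cortes et al. (2015). These instances have few distinct predictions per round, so they satisfy that paper's assumption. They use empty labels, which Appendix B removes for the first two losses at the price of narrower classes of learners.

Memory bounds for unstructured experts were studied by Srinivas et al. (2022) and Peng and Rubinstein (2023). Their lower bounds draw a separate random loss for each expert, which a labeling of a small automaton cannot produce.

The closest results concern learning parities (Raz, 2016). For $d$-dimensional parities observed with correlation $\rho$, Garg, Kothari, Liu, and Raz (2021) proved that $\Omega(d^2/\rho)$ bits or exponentially many samples are needed, and they conjectured a quadratic dependence on $1/\rho$. Dagan and Shamir (2018) obtain a quadratic dependence in a memory–sample trade-off, but for correlations polynomially small in the number of hypotheses. This exponent matters here. Regret $\sqrt T$ corresponds to $\rho\approx T^{-1/2}$, so a bound linear in $1/\rho$ yields only about $\sqrt T$ bits.

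We obtain the quadratic dependence (Section 4), with a weaker dependence on the dimension and a shorter horizon than Garg et al. The proof combines the decomposition of branching programs due to Forbes and Kelley (2018) with hypercontractivity.

Sections 2 and 3 describe the scenario and the losses.

## 2. Learning scenario

Let $\Sigma$ be a finite alphabet and $\epsilon$ the empty string. Throughout, $m,T\ge2$, $S\ge1$, and $\log$ has base two.

The *chain* $\mathcal C_m$ has states $0,\dots,m$. Its $i$th *layer* consists of two transitions, numbered $0$ and $1$, from state $i-1$ to state $i$. A path expert is thus a vector $\xi\in\{0,1\}^m$.

A *round* is a pair $(\lambda_t,y_t)$, where $\lambda_t$ labels each transition with an element of $\Sigma\cup\{\epsilon\}$ and $y_t\in\Sigma^*$ is the target. Expert $\xi$ predicts the concatenation $\xi(t)$ of its labels. The regret of predictions $\widehat y_1,\dots,\widehat y_T$ is

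$$R_T=\sum_{t=1}^T L(y_t,\widehat y_t)-\min_\xi\sum_{t=1}^T L(y_t,\xi(t)).$$

A *learner with $S$ bits* has at most $2^S$ memory states and a random seed $\omega$ independent of the data. At round $t$, it uses $t$, $\omega$, and its state to select a *rule*, that is, a map from labelings to strings. It predicts the value of that rule at $\lambda_t$. Its next state is a function of $t$, $\omega$, its current state, $\lambda_t$, and $y_t$. We do not charge for the seed, or for time and work space within a round.

We distinguish three classes of learners, from the largest to the smallest.

- An *unrestricted* learner may use any rule.
- A *proper* learner returns the prediction of a path, which may depend on $\lambda_t$.
- An *oblivious* learner returns the prediction of a path chosen before $\lambda_t$ is seen.

We say that regret $R$ is *forced* on a class if, for every learner with $S$ bits in the class, there is a distribution over rounds such that $T$ independent draws give $\mathbb E[R_T]\ge R$. The same bound then holds for some fixed sequence.

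A loss is *additive* if, for every $y$ and every string $z=z_1\cdots z_l$,

$$L(y,z)-L(y,\epsilon)=\sum_{i=1}^l\big(L(y,z_i)-L(y,\epsilon)\big).\tag{2}$$

Since labels may be empty, (2) is exactly the condition for path losses to be sums over transitions under every labeling of every chain.

The following upper bounds serve as our benchmark. They are proved in Appendix A.

**Proposition 1** *Suppose that in each round the losses of the paths lie in an interval of length $M$.*

*(a) If the rounds come from a known set of size at most $2^B$, for an integer $B\ge1$, then an oblivious learner with $S$ bits achieves $\mathbb E[R_T]\le 2M\sqrt B\,\Psi$.*

*(b) If $L$ is additive, then an oblivious learner with $O(m\log(mT))$ bits achieves $\mathbb E[R_T]=O(M\sqrt{mT})$.*

## 3. Non-additive losses

### 3.1. Rational and tropical losses

We use the definitions of Cortes et al. (2015). A *rational loss* is $L(y,z)=-\ln\mathcal U(y,z)$, where $\mathcal U$ is a weighted finite-state transducer over the probability semiring. The *$n$-gram loss* is the case

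$$\mathcal U(y,z)=\sum_{w\in\Sigma^n}|y|_w\,|z|_w,$$

where $|y|_w$ counts the occurrences of $w$ in $y$.

A *tropical loss* is a non-negative function computed by a weighted transducer over the $(\min,+)$ semiring. By *edit-distance* we mean the tropical loss with unit costs for insertions, deletions, and substitutions. A loss is *finite-valued* if $L(y,z)\in\mathbb R$ for all $y,z$.

### 3.2. Interactions of every order

For $g\colon\{0,1\}^k\to\mathbb R$, let

$$\operatorname{par}(g)=2^{-k}\sum_{z\in\{0,1\}^k}(-1)^{|z|}g(z)$$

be its correlation with parity, where $|z|$ is the number of ones in $z$.

The next lemma shows that a non-additive loss in either family couples arbitrarily many symbols. Its proof, in Appendix A, uses finite differences of functions on words, in the spirit of Pin and Silva (2014). Polynomial degree also governs memory in exact streaming constraint satisfaction (Kol et al., 2023).

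**Lemma 2** *Let $L$ be a finite-valued rational or tropical loss that is not additive. There is a target $y$ such that, for every $k\ge1$, there are strings $w_0,\dots,w_k$ and symbols $a_1,\dots,a_k$ for which*

$$g(z)=L\big(y,\;w_0a_1^{z_1}w_1\cdots a_k^{z_k}w_k\big)\tag{3}$$

*satisfies $\operatorname{par}(g)\ne0$.*

## 4. Branching programs and weak signals

### 4.1. Definitions and properties

A *branching program* reads signs $\beta_1,\dots,\beta_T\in\{\pm1\}$ once, in order. It starts in a fixed state $v_0$, moves to $v_t=\delta_t(v_{t-1},\beta_t)$, and outputs a function of $v_T$ with values in $[-1,1]$. Its *width* is the largest number of states reachable at any one time.

For a set $I$ of indices, write $\beta_I=\prod_{t\in I}\beta_t$. We identify a function $f$ on the cube with its multilinear expansion $\sum_I\widehat f(I)\beta_I$, and write $f^{=D}$ for its part of degree $D$. If $|f|\le1$ on the cube, then $|f|\le1$ on $[-1,1]^T$. Norms refer to the uniform distribution.

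We use the hypercontractive inequality (Bonami, 1970; O'Donnell, 2014, Chapter 9): if $h$ has degree at most $D$ and $q\ge2$, then

$$\|h\|_q\le(q-1)^{D/2}\|h\|_2.\tag{4}$$

A random vector $u\in\{\pm1\}^T$ is *$2D$-wise uniform* if $\mathbb E[u_I]=0$ whenever $1\le|I|\le2D$.

### 4.2. A quadratic memory threshold

Haramaty, Lee, and Viola (2018) and Forbes and Kelley (2018) showed that bounded independence plus noise fools branching programs. The error bound of Forbes and Kelley has a factor polynomial in the width. For a signal of strength $\rho$, it therefore tolerates about $D\log(1/\rho)$ bits of memory.

We keep their decomposition and bound its terms by the level inequality of Kahn, Kalai, and Linial (1988), which Gavinsky et al. (2007) applied to one-way messages. This raises the threshold to order $D/\rho^2$.

**Theorem 3** *Let $D\ge1$ be an integer, $H\ge D$, and $\rho\in[0,1]$. Let $u\in\{\pm1\}^T$ be $2D$-wise uniform. Given $u$, let $\beta_1,\dots,\beta_T$ be independent signs with means $\rho u_1,\dots,\rho u_T$. If $F$ is computed by a branching program of width at most $2^H$, then*

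$$\big|\mathbb E[F(\beta)]-\widehat F(\emptyset)\big|\le T\left(\frac{4\rho^2H}{D}\right)^{D/2}.$$

**Proof** For a state $v$ reachable at time $t$, let $f_{t,v}(\beta_1,\dots,\beta_t)$ be the indicator of $v_t=v$. Let $g_{t,v}(\beta_{t+1},\dots,\beta_T)$ be the output of the program started from $v$ at time $t$. For every $t$, we have $F=\sum_vf_{t,v}g_{t,v}$. Hence, for $I_1\subseteq\{1,\dots,t\}$ and $I_2\subseteq\{t+1,\dots,T\}$,

$$\widehat F(I_1\cup I_2)=\sum_v\widehat f_{t,v}(I_1)\,\widehat g_{t,v}(I_2).$$

Grouping the sets of size at least $D$ by their $D$th smallest element $t$ gives the polynomial identity

$$F=\sum_{j<D}F^{=j}+\sum_{t=1}^T\sum_v h_{t,v}\,g_{t,v},\qquad h_{t,v}(\beta)=\sum_{|I|=D,\ \max I=t}\widehat f_{t,v}(I)\,\beta_I .$$

By multilinearity, $\mathbb E[F(\beta)\mid u]=F(\rho u)$. At $\rho u$, the first sum has expectation $\widehat F(\emptyset)$, and $|g_{t,v}(\rho u)|\le1$. The variables $u_I$ with $|I|=D$ are orthonormal, so

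$$\mathbb E|h_{t,v}(\rho u)|\le\rho^D\|h_{t,v}\|_2\le\rho^D\|f_{t,v}^{=D}\|_2 .$$

It follows that

$$\big|\mathbb E[F(\beta)]-\widehat F(\emptyset)\big|\le\rho^D\sum_{t=1}^T\sum_v\|f_{t,v}^{=D}\|_2.\tag{5}$$

Fix $t$, and let $p_v$ be the probability of reaching $v$ on uniform input. Set $q=1+H/D\ge2$. For $f=f_{t,v}$, Hölder's inequality and (4) give

$$\|f^{=D}\|_2^2=\langle f,f^{=D}\rangle\le p_v^{1-1/q}\,\|f^{=D}\|_q\le p_v^{1-1/q}(H/D)^{D/2}\|f^{=D}\|_2 .$$

There are at most $2^H$ numbers $p_v$, and they sum to one. By concavity, $\sum_vp_v^{1-1/q}\le2^{H/q}\le2^D$. Therefore $\sum_v\|f_{t,v}^{=D}\|_2\le(4H/D)^{D/2}$, and (5) yields the claim. ■

## 5. Lower bounds

### 5.1. Description

We hide an array $x\in\{0,1\}^{k\times r}$, made of $k$ groups of $r$ variables, where $kr\le m$. A *scope* $J=(j_1,\dots,j_k)\in\{1,\dots,r\}^k$ selects one variable from each group. Its parity is

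$$\chi_J(x)=(-1)^{x_{1,j_1}+\cdots+x_{k,j_k}}.$$

Each round carries a sign $\beta$ that is weakly correlated with the parity of a random scope. We arrange that a path built from $x$ profits from this correlation, while the learner can profit only by predicting $\beta$.

**Definition 4** *An* encoding *for a class of learners, with parameters $0<\gamma\le\Gamma$, consists of a real number $\mu$, a path $\xi^x$ for each $x$, and a distribution $G(J,\beta)$ over rounds for each scope $J$ and sign $\beta$. For every $J$, it must satisfy two conditions.*

*(E1) Let $\rho\in[0,1]$, let $x$ be uniform, and let $\beta$ have mean $\rho\chi_J(x)$ given $x$. Then the expected loss of $\xi^x$ on $G(J,\beta)$ is at most $\mu-\gamma\rho$.*

*(E2) For every rule available to the class, there is $\pi\in[-1,1]$ such that, for both signs $\beta$, the expected loss of the rule on $G(J,\beta)$ is at least $\mu-\Gamma\pi\beta$.*

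### 5.2. From encodings to regret

**Theorem 5** *Given an encoding, set $\Lambda=16(\Gamma/\gamma)T^3$ and $D=\lfloor r\Lambda^{-1/k}\rfloor$. If $D\ge\log\Lambda$, then regret*

$$\frac{\gamma}{12}\sqrt{\frac Dm}\;\Psi$$

*is forced on the corresponding class of learners.*

**Proof** Let $H=\max\{D,\min\{S+1,T\}\}$ and $\rho=\frac14\sqrt{D/H}$. Since $D\ge1$, we have $\rho\ge1/(4T)$.

Draw $x$ uniformly. Independently for each $t$, draw a uniform scope $J_t$, a sign $\beta_t$ with mean $\rho\chi_{J_t}(x)$, and a round from $G(J_t,\beta_t)$. We realize this last draw as a function of $J_t$, $\beta_t$, and an independent seed $\omega_t$. Given $x$, the rounds are i.i.d.

*The scopes.* Call $(J_1,\dots,J_T)$ *good* if $u=(\chi_{J_t}(x))_{t\le T}$ is $2D$-wise uniform over the choice of $x$. For a non-empty set $I$, we have $\mathbb E_x[u_I]=0$ unless each variable occurs an even number of times among the scopes indexed by $I$. In that case $|I|=2j$ for some $j$, and in each group the elements of $I$ can be paired so that paired scopes select the same variable.

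For one group, this has probability at most $(2j-1)!!\,r^{-j}\le(j/r)^j$. The groups are independent, and $(D/r)^k\le1/\Lambda$. Thus the scopes fail to be good with probability at most

$$\sum_{j=1}^D\binom T{2j}\Lambda^{-j}\le\sum_{j\ge1}\frac{(T^2/\Lambda)^j}{(2j)!}\le\frac{T^2}{\Lambda}.$$

*The learner.* Let $\pi_t$ be the number that (E2) assigns to $J_t$ and the learner's rule at round $t$. That rule does not depend on $\omega_t$. Averaging over $\omega_t$ first shows that the learner's expected loss in this round is at least $\mu-\Gamma\,\mathbb E[\pi_t\beta_t]$.

Fix good scopes and the seeds $\omega,\omega_1,\dots,\omega_{t-1}$. The array $x$ remains uniform. The product $\pi_t\beta_t$ is now computed by a branching program on $\beta_1,\dots,\beta_t$, which simulates the learner for $t-1$ rounds and then records $\beta_t$. Its width is at most $\min\{2^{S+1},2^T\}\le2^H$, and its mean on uniform input is zero.

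Since $4\rho^2H/D=1/4$, Theorem 3 bounds its actual mean by $T2^{-D}\le T/\Lambda$. Accounting for scopes that are not good, we obtain

$$\Gamma\,\mathbb E[\pi_t\beta_t]\le\frac{2\Gamma T^2}{\Lambda}=\frac{\gamma}{8T}\le\frac{\gamma\rho}2 .$$

*The regret.* By (E1), the expected loss of $\xi^x$ is at most $\mu-\gamma\rho$ per round. Hence

$$\mathbb E[R_T]\ge\frac{\gamma\rho T}{2}=\frac{\gamma T}{8}\min\left\{1,\sqrt{\frac{D}{\min\{S+1,T\}}}\right\}\ge\frac{\gamma}{12}\sqrt{\frac Dm}\;\Psi,$$

using $S+1\le2S$ and $D\le m$. Some fixed $x$ attains at least this average. ■

In every encoding below, a round is determined by its scope and at most $k$ further bits. Proposition 1(a) therefore applies with $B=O(k\log m)$. Unless stated otherwise, transitions are labeled $\epsilon$.

### 5.3. The edit-distance

**Theorem 6** *There is an absolute constant $C$ such that, if $m\ge C\log^3T$, then regret $\Omega(\Psi/\log T)$ is forced on unrestricted learners for the edit-distance over $\{a,b\}$. All targets and expert predictions have length $O(\log^2T)$.*

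**Proof** Choose an odd $k$ with $\log T\le k\le\log T+2$. Let $p=k+1$ and $r=\lfloor(m-1)/(2pk)\rfloor$.

Divide the chain into a left part, one middle layer, and a right part. Assign $p$ layers in each part to each variable. The path $\xi^x$ takes transition $x_{i,j}$ in all layers assigned to that variable, and transition $0$ elsewhere.

For each variable in the scope, put the label $a$ on transition $1$ of its left layers and on transition $0$ of its right layers. Label both middle transitions $b$. If $s$ variables of the scope equal one, then $\xi^x$ predicts

$$a^{ps}\,b\,a^{p(k-s)}.$$

The target $y^\beta$ has length $pk+1$. It has $b$ at the positions $pj+1$ with $0\le j\le k$ and $(-1)^j=\beta$, and $a$ elsewhere. Each of the two targets contains $p/2$ copies of $b$.

The prediction of $\xi^x$ differs from $y^\beta$ in $p/2-\beta(-1)^s$ positions. The edit-distance is no larger, so (E1) holds with $\mu=p/2$ and $\gamma=1$.

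We next show that the edit-distance between the two targets is at least $p$. If an alignment pairs a $b$ of one target with a $b$ of the other, their positions differ by at least $p$, which requires $p$ insertions or deletions. Otherwise, each of the $p$ copies of $b$ needs its own operation.

The labeling does not depend on $\beta$, so a rule predicts the same string for both signs. By the triangle inequality, its losses $\ell_+,\ell_-\ge0$ satisfy $\ell_++\ell_-\ge p$. Define $\pi\in[-1,1]$ by $\frac p2(1-\pi)=\min\{\ell_+,p\}$. Then $\ell_\beta\ge\frac p2(1-\pi\beta)$ for both signs, which is (E2) with $\Gamma=p/2$.

Finally, $\Lambda=8pT^3$, and $\Lambda^{1/k}\le128$ because $p,T\le2^k$. For $C$ large enough, $D=\Omega(m/\log^2T)$ and $D\ge\log\Lambda$. Theorem 5 concludes the proof. ■

On these rounds, Proposition 1(a) gives regret $O(\Psi\log^{5/2}T\sqrt{\log m})$. The dependence on $m$, $S$, and $T$ is thus determined up to polylogarithmic factors.

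### 5.4. The $n$-gram loss

An unrestricted learner can make an unnormalized $n$-gram kernel arbitrarily large by predicting long strings. We therefore consider proper learners.

**Theorem 7** *Fix $n\ge2$. For all sufficiently large $m$ and $\log T\le m^{1/4}$, regret*

$$2^{-O\left(\sqrt{\log T}+\log T/\log m\right)}\,\Psi$$

*is forced on proper learners for the $n$-gram loss over three symbols. Two symbols suffice for $n=2$. Every path loss is $0$ or $-\ln2$.*

**Proof** Let $k=\lceil\max\{\sqrt{\log T},\,12\log T/\log m\}\rceil$ and $r=\lfloor(m-n)/k\rfloor$.

Label both transitions $a$ in the first $n-1$ layers and in the last layer. Assign one intermediate layer to each variable, and let $\xi^x$ take transition $x_{i,j}$ there. For each variable in the scope, put the label $b$ on transition $1$. Every path then predicts $a^{n-1}b^sa$ for some $0\le s\le k$.

The targets are

$$y^{+}=a^{n+1}b,\qquad y^{-}=a^nb\,c\,a^{n-1}b .$$

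Their only $n$-grams without a $c$ are $a^n$ and $a^{n-1}b$, with counts $(2,1)$ in $y^+$ and $(1,2)$ in $y^-$. In a prediction, these counts are $(1,0)$ if $s=0$ and $(0,1)$ otherwise.

Put $\theta=1$ if $s=0$ and $\theta=-1$ otherwise. The kernel equals $2$ when $\theta=\beta$ and $1$ when $\theta\ne\beta$. For $n=2$, the binary target $y^-=aaba$ gives the same values. The loss is therefore

$$-\tfrac{\ln2}{2}-\tfrac{\ln2}2\,\theta\beta .$$

The labeling does not depend on $\beta$, so (E2) holds with $\mu=-\frac{\ln2}2$, $\Gamma=\frac{\ln2}2$, and $\pi=\theta$. For the path $\xi^x$, we have $\mathbb E_x[\theta\chi_J(x)]=2^{1-k}$. Thus (E1) holds with $\gamma=2^{-k}\ln2$.

Here $\Lambda=2^{k+3}T^3$, so $\Lambda^{1/k}\le16T^{3/k}$. The choice of $k$ gives $T^{3/k}\le\min\{m^{1/4},2^{3k}\}$. For large $m$, we also have $k\le m^{1/4}$ and $r\ge m/(2k)$. Consequently,

$$D\ge\frac{m}{64k\,T^{3/k}}\ge\frac{\sqrt m}{64}\ge\log\Lambda .$$

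Hence $\gamma\sqrt{D/m}\ge2^{-O(k)}$, and Theorem 5 applies. ■

### 5.5. General rational and tropical losses

Any correlation with parity can be isolated by a random mask.

**Lemma 8** *Assign one layer to each variable. Suppose that for each scope $J$ and mask $\sigma\in\{0,1\}^k$ there is a round in which every path has loss $g(z\oplus\sigma)$, where $z$ lists the path's choices in the layers of $J$. If $\operatorname{par}(g)\ne0$, then there is an encoding for oblivious learners with $\gamma=\Gamma=|\operatorname{par}(g)|$. If the labeling does not depend on $\sigma$, it is also an encoding for proper learners.*

**Proof** Let $\mu$ be the mean of $g$. Define $G(J,\beta)$ by drawing $\sigma$ uniformly subject to $(-1)^{|\sigma|}=-\beta\operatorname{sign}(\operatorname{par}(g))$.

The mean of $g$ over the vectors $z'$ with $(-1)^{|z'|}=\tau$ is $\mu+\tau\operatorname{par}(g)$. A fixed path therefore has expected loss

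$$\mu-|\operatorname{par}(g)|\,(-1)^{|z|}\beta .$$

Letting $\xi^x$ take transition $x_{i,j}$ in the layer of each variable gives (E1). Under either hypothesis on the learner, its rule selects a path that does not depend on $\beta$ or $\sigma$. This gives (E2) with $\pi=(-1)^{|z|}$. ■

**Theorem 9** *Let $L$ be a finite-valued rational or tropical loss that is not additive. Fix $\alpha\ge1$ and $0<\delta<1$. For all sufficiently large $m$ and all $T\le m^\alpha$, regret $m^{-\delta}\Psi$ is forced on oblivious learners. The target is the same in every round, and the predictions come from a finite set that depends only on $L$, $\alpha$, and $\delta$.*

**Proof** Let $k=\lceil3\alpha/\delta\rceil$, and take $y$, $w_0,\dots,w_k$, $a_1,\dots,a_k$, and $g$ from Lemma 2.

Arrange the chain as layers spelling $w_0$ on both transitions, then the $r$ layers of the first group, then layers spelling $w_1$, and so on up to $w_k$. We can take $r=\Omega(m)$. In the layer that the scope selects from group $i$, put the label $a_i$ on transition $1\oplus\sigma_i$.

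With target $y$, every path has loss $g(z\oplus\sigma)$. Lemma 8 gives an encoding in which $\gamma=\Gamma$ is a positive constant.

Now $\Lambda=16T^3$ and $\Lambda^{1/k}\le16m^\delta$. Thus $D=\Omega(m^{1-\delta})$, which exceeds $\log\Lambda$ for large $m$. Theorem 5 forces regret $\Omega(m^{-\delta/2}\Psi)$, which is at least $m^{-\delta}\Psi$ for large $m$. ■

A statement covering all losses needs the restriction to oblivious learners. If $L(y,z)$ does not depend on $y$, a learner that sees the labels can choose the best path with no memory.

### 5.6. Memory needed for small regret

**Corollary 10** *(a) Let $m$ be large and $T\ge m^2$. Suppose that a learner guarantees $\mathbb E[R_T]=O(M\sqrt{mT})$, where $M$ is the range of the path losses. Then $S=\Omega(T/\log^6T)$ in the setting of Theorem 6, $S\ge T^{1-o(1)}$ in that of Theorem 7, and $S=\Omega(T/m^{2\delta})$ in that of Theorem 9 with $\delta<1/2$.*

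*(b) A finite-valued rational or tropical loss admits an oblivious learner on chains with $\mathrm{poly}(m,\log T)$ bits and regret $M\,\mathrm{poly}(m)\,T^{1-\eta}$, for some $\eta>0$, if and only if it is additive.*

**Proof** (a) Suppose that regret $\kappa\Psi$ is forced and that the learner achieves $K\sqrt{mT}$. By (1), either $T\le m(K/\kappa)^2$ or $S\ge(\kappa/K)^2T$. In the three settings, $K/\kappa$ is $O(\log^3T)$, $T^{o(1)}$, and $O(m^\delta)$, respectively. Since $T\ge m^2$, the first alternative fails for large $m$.

(b) Additive losses are covered by Proposition 1(b). Suppose instead that $L$ is not additive, and that a learner has $S\le(m\log T)^d$ and regret at most $Mm^dT^{1-\eta}$. Take $T=m^\alpha$ for an integer $\alpha$ with $\alpha\eta>2d+1$. For large $m$, we have $S\le m^{2d}$, so $\Psi\ge Tm^{-d}$. Theorem 9 with $\delta=1/2$ forces regret $Tm^{-d-1/2}$ with $M$ constant, a contradiction. ■

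## 6. Conclusion

For the losses, learners, and horizons considered here, storing recent rounds is a nearly optimal use of memory. In particular, no compression of the cumulative automaton of Cortes et al. (2015) can preserve their regret guarantee while using substantially fewer than $T$ bits. Among finite-valued rational and tropical losses, only the additive ones let an oblivious learner avoid this cost.

Some limit on the horizon is necessary, since one counter per path takes only $O(2^m\log T)$ bits. We have not determined the exact limit. Our upper and lower bounds also match only for rounds with short descriptions. For rounds that take $\Theta(m)$ bits to describe, a further factor of $\sqrt m$ separates them.

## Appendix A. Proofs for Sections 2 and 3

**Proof of Proposition 1** When tuned for horizon $\tau$, RWM has expected regret at most $M\sqrt{(\tau/2)\ln N}$ over any $\tau$ or fewer rounds (Cesa-Bianchi and Lugosi, 2006). For $N=2^m$, this is at most $M\sqrt{\tau m}$.

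(a) Restart RWM every $\tau=\min\{T,\lfloor S/B\rfloor+1\}$ rounds. Store the earlier rounds of the current epoch and recompute the weights from them. This takes at most $(\tau-1)B\le S$ bits.

There are at most $2T/\tau$ epochs, so the regret is at most $2MT\sqrt{m/\tau}$. It is also at most $MT$. Since $\tau\ge\min\{S,T\}/B$, the claim follows.

(b) At round $t$, the loss of $\xi$ is a constant plus $\sum_i\xi_id_{t,i}$, where $|d_{t,i}|\le M$. Round each $d_{t,i}$ to a multiple of $M/(mT)$. This changes each path loss by at most $M/T$.

RWM on the rounded losses needs only the $m$ cumulative sums, each of which takes $O(\log(mT))$ bits. The rounded losses have range at most $2M$, so the true regret is at most $2M\sqrt{mT}+2M$. ■

**Proof of Lemma 2** Fix a target $y$ for which (2) fails. We first show that there is a constant $C_y$ such that

$$|L(y,z)|\le C_y(1+l)\quad\text{for all strings } z \text{ of length } l.\tag{6}$$

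For a rational loss, $z\mapsto\mathcal U(y,z)$ is computed by an automaton with non-negative weights. Remove its zero-weight transitions and the states that lie on no accepting path of positive weight. Since $\mathcal U$ is finite, all remaining weights and all sums over $\epsilon$-paths are finite. After $\epsilon$-removal (Mohri, 2009),

$$\mathcal U(y,z)=v^\top A_{z_1}\cdots A_{z_l}v'$$

for fixed non-negative matrices and vectors. This value is positive because $L$ is finite. It is a sum of at most exponentially many products of $l+2$ entries, at least one of which is positive. It therefore lies between $C^{-(l+2)}$ and $C^{l+2}$ for some constant $C$, which proves (6).

For a tropical loss, take an accepting path of finite weight for $(y,z)$ and delete its cycles labeled $\epsilon$ on both sides. The remaining path has $O(1+l)$ transitions, each of bounded weight. Together with $L\ge0$, this proves (6).

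Now suppose that, for some $k$, every function of the form (3) has $\operatorname{par}(g)=0$. Fix any string $c_1\cdots c_l$, and define on $\mathbb N^l$

$$\phi(t_1,\dots,t_l)=L\big(y,c_1^{t_1}\cdots c_l^{t_l}\big).$$

With $e_i$ the $i$th unit vector, a forward difference of order $k$ has the form

$$\sum_{z\in\{0,1\}^k}(-1)^{k-|z|}\,\phi\Big(t+\sum_{j=1}^kz_je_{i_j}\Big),\qquad i_1\le\cdots\le i_k .$$

This equals $\pm2^k\operatorname{par}(g)$ for a function of the form (3) with $a_j=c_{i_j}$, so it vanishes. By Newton's interpolation formula, $\phi$ is a polynomial.

If its degree were at least two, its leading homogeneous part would be non-zero at some $t\in\mathbb N^l$. Then $|\phi|$ would grow superlinearly along the multiples of $t$, contradicting (6). Hence $\phi$ is affine, and

$$\phi(1,\dots,1)-\phi(0)=\sum_i\big(\phi(e_i)-\phi(0)\big).$$

This is (2) for $y$ and an arbitrary string, contradicting the choice of $y$. ■

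## Appendix B. Labelings without empty labels

For the two main losses, the need for memory persists when every transition carries exactly one symbol. Part (b) below shows that taking the logarithm of a count-based gain at each round is enough to cause it.

**Theorem 11** *Let $\Sigma=\{a,b,c\}$ and allow only non-empty labels.*

*(a) If $m\ge C\log^2T$ for a suitable absolute constant $C$, then regret $\Omega(\Psi/\log^{3/2}T)$ is forced on proper learners for the edit-distance.*

*(b) Under the conditions on $n$, $m$, and $T$ in Theorem 7, the regret stated there is forced on oblivious learners for the $n$-gram loss.*

**Proof** (a) Choose a multiple $k$ of four with $\log T\le k\le\log T+4$. Let $h=3k/4$ and $r=\lfloor m/k\rfloor-2k$. Give each group $r$ consecutive layers, followed by $2k$ spacer layers.

A scope selects layers $P_1<\cdots<P_k$, which are more than $2k$ apart. In these layers, label transition $0$ with $b$ and transition $1$ with $c$. Label all other transitions $a$.

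The target has length $m$. At position $P_i+h$, it has $b$ if $\sigma_i=0$ and $c$ if $\sigma_i=1$. Its other symbols are $a$. We claim that a path with choices $z$ has loss

$$\min\{2k,\;2h+d\},\qquad d=|z\oplus\sigma|.\tag{7}$$

Substitutions alone cost $2k$. Alternatively, we can insert $a^h$ at the start of the prediction, delete $a^h$ at its end, and make $d$ substitutions. This proves the upper bound.

For the lower bound, call an aligned pair of symbols a *link* if neither symbol is $a$. There are three cases.

- If there is no link, each of the $2k$ symbols other than $a$ needs its own operation.
- If a link joins $P_i$ to $P_j+h$ with $i\ne j$, these positions differ by at least $k$. The strings have equal length, so at least $k$ insertions or deletions occur on each side of the link.
- Otherwise, every link joins some $P_i$ to $P_i+h$. Fix one. At least $h$ insertions precede it and at least $h$ deletions follow it. Each index $j$ with $z_j\ne\sigma_j$ costs one further operation. For $j<i$, the predicted symbol at $P_j$ is deleted or substituted before the link. For $j>i$, the target symbol at $P_j+h$ is inserted or substituted after it. For $j=i$, the link itself is a substitution. The total is at least $2h+d$.

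This proves (7). As a function of $d$, the second forward difference of (7) is $-1$ at $d=k/2-1$ and zero elsewhere. The corresponding function $g$ therefore satisfies

$$|\operatorname{par}(g)|=2^{-k}\binom{k-2}{k/2-1}\ge\frac1{4k}.$$

The labeling does not depend on $\sigma$, so Lemma 8 applies to proper learners. We have $\Lambda=16T^3$ and $\Lambda^{1/k}\le16$. For $C$ large enough, $D=\Omega(m/\log T)$ and $D\ge\log\Lambda$. Theorem 5 gives the result.

(b) Take $k$ as in Theorem 7 and $r=\lfloor(m-n)/(nk)\rfloor$. Form $kr+1$ blocks, each consisting of $n-1$ layers labeled $a$ and one final layer. The first block ends with $b$ on both transitions. The final layers of the other blocks are assigned to the variables.

In the layer selected from group $i$, put the label $b$ on transition $1\oplus\sigma_i$. Label all remaining transitions $c$. With target $a^{n-1}b$, the loss is $g(z\oplus\sigma)$, where $g(z)=-\ln(1+|z|)$.

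By the mean value theorem for finite differences, there is $\zeta\in[0,k]$ such that

$$|\operatorname{par}(g)|=2^{-k}\frac{(k-1)!}{(1+\zeta)^k}\ge2^{-O(k)} .$$

Lemma 8 gives an encoding with $\Lambda=16T^3$. As in the proof of Theorem 7, $D=\Omega\big(m/(kT^{3/k})\big)$. Hence $D\ge\log\Lambda$ for large $m$, and $D/m\ge2^{-O(k)}$. Theorem 5 completes the proof. ■
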